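\documentclass[11pt]{article}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{xspace}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{fact}[lemma]{Fact}

\newcommand{\para}[1]{\medskip\par\noindent{\bf #1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\X}{\mathcal{X}}
\newcommand{\hf}{\hat{f}}
\newcommand{\PDP}{$\nabla_0$DP\xspace}
\DeclareMathOperator{\Lap}{Lap}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\cost}{cost}

\title{Per-Attribute Private Histograms from a Single Exponential Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghazi, Kumar, Manurangsi, and Steinke showed that, under per-attribute differential privacy, a histogram of $d$-bit records can be computed efficiently with error logarithmic in $d$. We give a short proof of their theorem. It replaces their tree of noisy threshold tests with one exponential mechanism, whose accuracy and efficient sampling both follow from the AM--GM inequality. The proof also improves the sample complexity for error $\nu$ and failure probability $\eta$, from $O\big(\frac{1}{\eps\nu}\log\frac{d}{\eta}\log\frac{1}{\nu}\big)$ to $O\big(\frac{1}{\eps\nu}\log\frac{d}{\eta\nu}\big)$.
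\end{abstract}

\section{Introduction}

Differential privacy (DP) \cite{DMNS06} limits how much the output of an algorithm can depend on one person's record. When records are long, this protection is expensive: under pure $\eps$-DP, a histogram of $d$-bit records needs error of order $d/\eps$ in some count \cite{HT10}.

Ghazi, Kumar, Manurangsi, and Steinke \cite{GKMS23} studied what changes if privacy loss is measured per attribute. They gave algorithms for query release, histograms, and learning halfspaces. Our subject is their main theorem on histograms, which lowers the dependence on the dimension from $d$ to $\log d$ and does so in expected polynomial time.

Their algorithm assembles frequent strings from frequent substrings, along a binary tree over the attributes. Plain composition over the levels of this tree would give $\log^2 d$, and much of the proof goes into recovering the lost logarithm. This suggests a question: \emph{Can all the frequent strings be selected in a single private step?} We show that they can.

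\subsection{Contributions}

(i) We give a new proof of the histogram theorem \cite[Theorem 15]{GKMS23}, including pure privacy and the running time (Section~\ref{sec:hist}). We score a set of strings by how many records it contains, with penalties for its size and for the number of bit flips needed to make all its members frequent. Privacy holds because this score has sensitivity $2$. A single inequality (Lemma~\ref{lem:key}) then gives both accuracy and an exact sampler. No result of \cite{GKMS23} is used.

(ii) The same proof replaces the product of two logarithms in the sample complexity by their sum. A short packing argument, which is not needed for (i), shows that the new bound is optimal (Section~\ref{sec:lb}).

Table~\ref{tab:summary} compares the bounds.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|}
\hline
 & Upper bound on $n$ & Lower bound on $n$\\
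\hline
\cite{GKMS23} & $O\big(\frac{1}{\eps\nu}\log\frac{d}{\eta}\log\frac{1}{\nu}\big)$ & $\Omega\big(\frac{1}{\eps\nu}\log d\big)$\\
\hline
This paper & $O\big(\frac{1}{\eps\nu}\log\frac{d}{\eta\nu}\big)$ & $\Omega\big(\frac{1}{\eps\nu}\log\frac{d}{\eta\nu}\big)$\\
\hline
\end{tabular}
\caption{Number of records needed for a histogram with error $\nu$, failure probability $\eta$, and per-attribute privacy parameter $\eps$. Our lower bound is for $\eta\le 1/2$ and $\max\{2^{-d},1/n\}\le\nu\le 0.1$.}
\label{tab:summary}
\end{table}

\section{Formal Definitions \& Basic Properties}

Let $\X=\{0,1\}^d$, and write $\|y-z\|_0$ for the Hamming distance on $\X$. Two datasets $x,x'\in\X^n$ are \emph{neighboring} if they differ in one bit of one record. All logarithms are natural.

\begin{definition}[Per-Attribute Partial DP]
A randomized algorithm $M$ on $\X^n$ is \emph{$\eps$-\PDP} if $\Pr[M(x)\in E]\le e^{\eps}\Pr[M(x')\in E]$ for every neighboring pair $x,x'$ and every event $E$.
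\end{definition}

Applying the definition $t$ times gives the factor $e^{\eps t}$ for datasets that differ in $t$ bits. In particular, the definition is equivalent to that of \cite{GKMS23}.

We use three textbook facts. Here $\Lap(b)$ is the Laplace distribution of scale $b$, for which $\Pr[|\Lap(b)|>t]=e^{-t/b}$, and $\Poi(U)$ is the Poisson distribution of mean $U$.

\begin{fact}[Laplace mechanism and composition \cite{DMNS06,DR14}]\label{fact:lap}
If a vector-valued statistic changes by at most $\Delta$ in $\ell_1$ norm between neighboring datasets, then adding independent $\Lap(\Delta/\eps)$ noise to its entries is $\eps$-\PDP. Releasing the output of an $\eps_1$-\PDP algorithm, and then that of an $\eps_2$-\PDP algorithm chosen using the first output, is $(\eps_1+\eps_2)$-\PDP.
\end{fact}

\begin{fact}[Poisson splitting \cite{Kin93}]\label{fact:poi}
Let $(u_y)_{y\in\X}$ be positive numbers with sum $U$. Draw $N\sim\Poi(U)$, and then $N$ independent strings, each equal to $y$ with probability $u_y/U$. The number of occurrences of $y$ has distribution $\Poi(u_y)$, independently over $y\in\X$.
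\end{fact}

\begin{fact}[Assignment problem \cite{Kuh55,EK72}]\label{fact:match}
Given an $m\times n$ cost matrix with $m\le n$, a cheapest assignment of the rows to distinct columns can be found in $O(n^3)$ operations.
\end{fact}

Like the algorithm of \cite{GKMS23}, ours uses real-valued randomness. We charge unit time for real arithmetic, including $\exp$ and $\log$, and for a uniform sample from $[0,1]$.

\section{Related Work}

\para{Definitions.}
Protection of a single attribute was considered by Kifer and Machanavajjhala \cite{KM11}, and is an instance of metric DP \cite{CABP13}. We follow the terminology of \cite{GKMS23}.

\para{Algorithms.}
The closest work is \cite{GKMS23}, which adapts the PrivTree technique of Zhang, Xiao, and Xie \cite{ZXX16}. We know of no other proof of its histogram theorem. We keep its outer structure, in which a list is selected and its counts are then released with Laplace noise, and we replace the selection step.

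Under standard DP, Gillenwater et al.\ \cite{GJMR22} select the top $k$ items with one joint exponential mechanism. Lebeda and Wu \cite{LW27} find frequent prefixes with an exponential mechanism over entire subtrees. They too use a product structure to sample exactly and to avoid a union bound over all candidate outputs. Their error is linear in the length of the strings, as it must be under standard pure DP.

\para{Techniques.}
The exponential mechanism is due to McSherry and Talwar \cite{MT07}. Scoring an output by how much the data must change to justify it is the idea behind distance-based scores and the inverse sensitivity mechanism \cite{JS13,AD20}; our cost term is of this kind. Sampling the few false positives of a sparse histogram directly, without scanning the domain, appears in \cite{CPST12,BV18}. There the false positives are uniform among the absent strings. Ours are generated by applying randomized response \cite{War65} to input records, and are followed by a rejection step.

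\section{Histograms \& Heavy Hitters}\label{sec:hist}

\begin{definition}[Histogram Problem]
For $x\in\X^n$ and $y\in\X$, let $f_y$ be the number of indices $i$ with $x_i=y$. Estimates $(\hf_y)_{y\in\X}$ \emph{solve the histogram problem with error $\nu$} if $|\hf_y-f_y|\le\nu n$ for all $y\in\X$.
\end{definition}

As in \cite{GKMS23}, our algorithm writes down estimates only for a list $L\subseteq\X$, and all other estimates are zero.

\begin{theorem}\label{thm:main}
Let $\eps>0$ and $\eta,\nu\in(0,1)$, and suppose that
\[
n\ \ge\ \frac{24}{\eps\nu}\,\log\frac{8d}{\eta\nu}.
\]
There is an $\eps$-\PDP algorithm that, on every $x\in\X^n$, solves the histogram problem with error $\nu$ with probability at least $1-\eta$ and runs in expected time $O(n^3+n^2d)$.
\end{theorem}

The theorem of \cite{GKMS23} asks for $n\ge\frac{C}{\eps\nu}\log\frac d\eta\log\frac1\nu$, for a constant $C$, and gives the same privacy and accuracy in expected time $\mathrm{poly}(nd/(\eta\nu))$. It follows from Theorem~\ref{thm:main}, since $\log\frac{8d}{\eta\nu}\le 8\log\frac d\eta\log\frac1\nu$ for $\eta,\nu\le1/2$. (The analysis in \cite{GKMS23} takes $\eta,\nu\le0.1$.)

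\subsection{Our Algorithm}

Set
\[
\tau:=\nu n/3,\qquad k:=\lceil\tau\rceil,\qquad \beta:=\eps/8,\qquad q:=e^{-\beta\tau}=e^{-\eps\nu n/24}.
\]
Call a string $y$ \emph{frequent} if $f_y\ge\tau$, or equivalently $f_y\ge k$. Otherwise call it \emph{rare}.

\para{The distribution.}
For a set $L\subseteq\X$ with $k|L|\le n$, define
\begin{equation}\label{eq:cost}
\cost_x(L):=\min_{(S_y)_{y\in L}}\ \sum_{y\in L}\sum_{i\in S_y}\|x_i-y\|_0,
\end{equation}
where the minimum is over pairwise disjoint sets $S_y\subseteq[n]$ of size $k$. This is the least number of bit flips in the dataset that makes every member of $L$ frequent. Give $L$ the weight
\[
W_x(L):=\exp\Big(\beta\sum_{y\in L}(f_y-2\tau)-\beta\cost_x(L)\Big),
\]
and put $W_x(L):=0$ if $k|L|>n$. \emph{The mechanism draws $L$ with probability proportional to $W_x(L)$ and releases the counts of its members with Laplace noise.}

To see why the cost term helps, consider a string at distance $r$ from the nearest record. Listing it costs at least $kr$ flips, a penalty factor of at most $q^r$. Each record has at most $d^r$ strings at distance $r$, so this penalty outweighs their number once $\beta\tau$ exceeds $\log d$.

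\para{The sampler.}
We draw $L$ by rejection sampling. The proposal will contain each string $y$ independently with odds
\[
v_y:=\begin{cases}
e^{\beta(f_y-2\tau)}&\text{if $y$ is frequent,}\\
e^{u_y}-1&\text{if $y$ is rare,}
\end{cases}
\qquad\text{where}\qquad
u_y:=\frac q\tau\sum_{i=1}^n q^{\|x_i-y\|_0}.
\]
By the binomial theorem,
\[
U:=\sum_{y\in\X}u_y=\frac{qn}{\tau}(1+q)^d=\frac{3q}{\nu}(1+q)^d.
\]
A \emph{noisy record} is a uniformly random $x_i$ with each bit flipped independently with probability $q/(1+q)$. It equals $y$ with probability $\frac1n\sum_i q^{\|x_i-y\|_0}/(1+q)^d=u_y/U$. Algorithm~\ref{alg:main} gives the full procedure. We call one pass through its loop a \emph{round}.

\begin{algorithm}[ht]
\caption{Per-Attribute Private Histogram.}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x\in\X^n$. \quad\textbf{Parameters:} $\eps,\nu$.
\REPEAT
\STATE Start with $L=\emptyset$ and add each frequent $y$ independently with probability $v_y/(1+v_y)$.\label{line:frequent}
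\STATE Draw $N\sim\Poi(U)$ and $N$ independent noisy records. Add the rare ones to the set $L$.\label{line:rare}
\STATE Accept $L$ with probability $W_x(L)/\prod_{y\in L}v_y$.\label{line:accept}
\UNTIL{$L$ is accepted.}
\STATE \textbf{Output:} $L$ and, for each $y\in L$, the estimate $\hf_y=f_y+\Lap(4/\eps)$.\label{line:out}
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

The following lemma shows, in particular, that the ratio in line~\ref{line:accept} is a probability.

\begin{lemma}\label{lem:key}
For every $L\subseteq\X$ we have $W_x(L)\le\prod_{y\in L}v_y$. Equality holds if every member of $L$ is frequent.
\end{lemma}

\begin{proof}
If every member of $L$ is frequent, each has $k$ exact copies in the dataset. Then $k|L|\le n$ and $\cost_x(L)=0$, which gives equality.

For the inequality we may assume $k|L|\le n$. Let $(S_y)_{y\in L}$ attain the minimum in \eqref{eq:cost}, so that
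\[
W_x(L)=\prod_{y\in L}\Big(e^{\beta(f_y-2\tau)}\prod_{i\in S_y}e^{-\beta\|x_i-y\|_0}\Big).
\]
The factor of a frequent $y$ is at most $e^{\beta(f_y-2\tau)}=v_y$. For a rare $y$ we have $e^{\beta(f_y-2\tau)}\le q$. By AM--GM and $k\ge\tau$, its factor is therefore at most
\[
q\prod_{i\in S_y}e^{-\beta\|x_i-y\|_0}
\ \le\ \frac qk\sum_{i\in S_y}e^{-\beta k\|x_i-y\|_0}
\ \le\ u_y\ \le\ e^{u_y}-1\ =\ v_y.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The assumption on $n$ says that $q\le\eta\nu/(8d)$. Hence $(1+q)^d\le e^{1/8}<4/3$, and
\begin{equation}\label{eq:U}
\Pr[N\ge1]\ \le\ U\ \le\ 4q/\nu\ \le\ 1/2.
\end{equation}
By the equality case of Lemma~\ref{lem:key}, a round with $N=0$ always accepts.

\para{Privacy.}
By Fact~\ref{fact:poi}, line~\ref{line:rare} adds each rare $y$ independently with probability $1-e^{-u_y}=v_y/(1+v_y)$. A round thus proposes a given set $L$ with probability $\prod_{y\in L}v_y\big/\prod_{y\in\X}(1+v_y)$. It proposes and accepts $L$ with probability $W_x(L)\big/\prod_{y\in\X}(1+v_y)$. The denominator does not depend on $L$, so the final list equals $L$ with probability exactly
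\[
W_x(L)\Big/\sum_{L'\subseteq\X}W_x(L').
\]

Now flip one bit of a record $x_i$, and fix $L$ with $k|L|\le n$. (All other sets have weight zero on every dataset.) The sum $\sum_{y\in L}f_y$ counts the records lying in $L$, so it changes by at most $1$. For any fixed family in \eqref{eq:cost}, the index $i$ lies in at most one $S_y$, so the double sum changes by at most $1$. The same is then true of the minimum, $\cost_x(L)$. Consequently each weight, and also the sum of the weights, changes by a factor between $e^{-2\beta}$ and $e^{2\beta}$. Since $4\beta=\eps/2$, the list is $(\eps/2)$-\PDP.

Given $L$, the vector $(f_y)_{y\in L}$ changes by at most $2$ in $\ell_1$ norm. By Fact~\ref{fact:lap}, line~\ref{line:out} spends a further $\eps/2$, and the whole output is $\eps$-\PDP.

\para{Utility.}
Consider three bad events.
\begin{itemize}
\item[(i)] The first round has $N\ge1$. By \eqref{eq:U}, this has probability at most $4q/\nu$.
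\item[(ii)] The first round omits some $y$ with $f_y>\nu n=3\tau$. There are at most $1/\nu$ such strings, and line~\ref{line:frequent} omits each with probability $1/(1+v_y)\le e^{-\beta\tau}=q$.
\item[(iii)] Some noise term in line~\ref{line:out} exceeds $\nu n$ in absolute value. An accepted list has at most $n/k\le3/\nu$ members, and for each the probability is $e^{-\eps\nu n/4}\le q$.
\end{itemize}
Their total probability is at most $8q/\nu\le\eta$. If none occurs, the first round accepts, every $y\notin L$ has $f_y\le\nu n$, and every $y\in L$ has $|\hf_y-f_y|\le\nu n$. The error is then at most $\nu$.

\para{Running time.}
We store the nonzero counts in a trie, in time $O(nd)$. Drawing $N$ takes time $O(1+N)$. Drawing a noisy record $y$ and computing $v_y$ takes time $O(nd)$. If $k|L|>n$, the round rejects at once. Otherwise \eqref{eq:cost} is an assignment problem with $k$ rows for each $y\in L$, one column for each $i\in[n]$, and entries $\|x_i-y\|_0$. By Fact~\ref{fact:match} and $\mathbb{E}[N]=U\le1/2$, a round takes expected time $O(n^3+n^2d)$. The rounds are independent, and by \eqref{eq:U} round $r$ is reached with probability at most $2^{1-r}$. Summing over $r$ completes the proof.
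\end{proof}

\subsection{Lower Bound}\label{sec:lb}

The lower bound of \cite{GKMS23} applies the packing method \cite{HT10} to the $d$ neighbors of one string. Applying it around order $1/\nu$ strings at once, and keeping track of the failure probability, matches Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:lb}
Let $0<\eta\le1/2$ and $\max\{2^{-d},1/n\}\le\nu\le1/3$. Suppose that an $\eps$-\PDP algorithm $M$ solves the histogram problem with error $\nu$ with probability at least $1-\eta$ on every $x\in\X^n$. Then $n\ge\frac{1}{3\eps\nu}\log\frac{d}{12\eta\nu}$.
\end{theorem}

\begin{proof}
Let $t:=\lfloor2\nu n\rfloor+1$ and $m:=\lfloor n/t\rfloor$. Then $2\nu n<t\le3\nu n\le n$, and so $1/(6\nu)\le m\le2^d$. Take a dataset $x$ with at least $t$ copies of each of $m$ distinct strings $z_1,\dots,z_m$. For $a\in[m]$ and $j\in[d]$, obtain $x^{a,j}$ from $x$ by flipping bit $j$ in $t$ copies of $z_a$.

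These $md+1$ datasets have distinct histograms, and any two of the histograms differ by integer multiples of $t$. Since $t>2\nu n$, no output has error at most $\nu$ for two of them. By privacy, $M(x)$ has error at most $\nu$ for $x^{a,j}$ with probability at least $e^{-\eps t}(1-\eta)$. These $md$ events are disjoint, and $M$ fails on $x$ in each. Therefore
\[
\eta\ \ge\ md\,e^{-\eps t}(1-\eta)\ \ge\ \frac{d}{12\nu}\,e^{-3\eps\nu n},
\]
which rearranges to the claim.
\end{proof}

\section{Discussion}

\para{Comparison to Prior Approaches.}
In the algorithm of \cite{GKMS23}, one bit influences tests at all $\log_2 d$ levels of a tree. To control this, the thresholds rise from level to level and the counts are clipped. The likelihood ratio of the entire execution is split into passed and failed tests, and each part is divided into three ranges of levels and bounded using an estimate from \cite{ZXX16}. Accuracy needs a union bound over the tree, and efficiency needs an induction on the sizes of the intermediate lists.

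None of these steps occurs here. The disjointness in \eqref{eq:cost} makes one bit count only once in the cost, however long the list is. The dimension enters the error only through the factor $(1+q)^d$. The two tools we add, Facts~\ref{fact:poi} and~\ref{fact:match}, serve only to implement the sampler.

\para{Limitations.}
As in \cite{GKMS23}, the privacy guarantee concerns the output. It does not cover the rejected proposals or the running time; see \cite{AR23} on timing leakage in rejection sampling. Our time bound is cubic in $n$, although the assignment problem need only be solved in rounds with $N\ge1$.

\section{Conclusion}

One exponential mechanism with a matching penalty suffices for per-attribute private histograms, and it attains the optimal sample complexity in the range of Table~\ref{tab:summary}. The applications in \cite{GKMS23} to point functions, threshold functions, and distribution estimation call the histogram algorithm as a black box, so Algorithm~\ref{alg:main} can be used there as well.

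\para{Further work.}
It would be useful to have a version of the sampler that uses finite-precision arithmetic and runs in near-linear time, with a running time that does not depend on the data.

\end{document}
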